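# Model-robust estimating equations and a self-calibrating Bayesian “sandwich”

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one proper prior on conditional densities, depending on neither the sample size nor the design, whose posterior gives model-robust inference for a large family of estimating equations. The observations are independent, and their distributions may differ from one another and change with the sample size, subject to a bound on average relative entropy. The estimating functions need a moment of order above two, polynomial bracketing, and the usual identifiability and differentiability conditions. Neither smoothness of the regression function nor posterior consistency is assumed. For the fixed design target, the posterior is asymptotically a Normal scale mixture centered at the usual estimator. Its variance is the true sampling variance plus the posterior's own squared error in fitting the conditional means. For nondegenerate contrasts, credible intervals therefore have at least nominal asymptotic coverage and are, to first order, never wider than sandwich intervals. They are asymptotically exact under random sampling from a fixed distribution. With Dirichlet weights on the covariates, the same posterior reproduces the sandwich. We also show that in Normal regression on two or more uniform covariates, no consistent Gaussian prior is root-$n$ accurate for all half-space subgroups and all continuous mean functions.

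## 1. Introduction

The sandwich estimator [Huber (1967); White (1980)] is valued for two reasons. It applies to nearly any estimating equation, and it requires little of the data beyond independence. With randomly sampled covariates it is asymptotically exact. With a fixed design it is conservative, because it counts lack of fit as noise. Some conservatism is unavoidable when the outcome distributions are unrestricted [Liu and Singh (1995)], although Abadie, Imbens and Zheng (2014) remove it under continuity conditions by matching nearby observations.

Posterior distributions do not generally share this robustness. Under a wrong model they can have the wrong variance [Kleijn and van der Vaart (2012)] and can overfit [Grünwald and van Ommen (2017)]. The Bayesian bootstrap handles random covariates [Rubin (1981); Chamberlain and Imbens (2003)]. However, it gives an outcome no variability at an unreplicated covariate value, so it cannot describe fixed design uncertainty.

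Szpiro, Rice and Lumley (2010) sought a Bayesian counterpart of estimating equations that treats both designs. They model the conditional distribution of the outcome flexibly and regard the coefficient as a functional of it. For least squares with discrete covariates, they recover the sandwich under random sampling and improve on it for a fixed design. With Normal errors their fixed design posterior is a Behrens–Fisher distribution, whose intervals are conservative in finite samples [Taraldsen (2026)]. For continuous covariates they rely on smoothness and give simulation evidence.

Later Bernstein–von Mises theorems for smoothing priors also rely on smoothness, through the rate at which the posterior approaches the truth [Rivoirard and Rousseau (2012); Castillo and Nickl (2014); Castillo and Rousseau (2015); Ray and van der Vaart (2020); C. Walker (2024)]. A prior that suits one functional may fail for another, which has motivated corrections applied after the posterior is computed [Yiu et al. (2023)].

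We ask whether an uncorrected posterior can improve on the sandwich when the regression function can be learned, and remain as safe as the sandwich when it cannot. Under the entropy, moment and bracketing conditions of Section 3, one prior does both. The reason is the asymptotic identity

$$
\text{posterior variance}=\text{true variance}+\text{squared error of the posterior's own fit}.
$$

It holds even when the posterior stays far from the truth. We know of no earlier theorem of this kind for a nonparametric posterior.

Several ingredients are borrowed.

- We compute Laplace transforms by shifting the prior, following Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015). The shifts resemble the fluctuations of van der Laan and Rubin (2006).
- The series in our prior is of the heavy-tailed type studied by Agapiou and Castillo (2024).
- Summing powers of prior masses goes back to Barron and Cover (1991) and S. Walker (2004).
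- Repeatedly correcting a fit by its own predictions is the idea behind multicalibration [Hébert-Johnson et al. (2018)]. We build these corrections into the prior.

Section 2 defines the targets and the prior. Section 3 gives the main results, for a fixed design. Section 4 extends them to random covariates, estimating equations and simultaneous inference. Section 5 gives examples, Section 6 treats Gaussian priors, and Section 7 is a discussion. Proofs are in the Supplement.

## 2. Notation and definitions

### 2.1. Target of inference

We observe independent pairs $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R^{d'}$, $i=1,\dots,n$. Their laws may depend on both $i$ and $n$, and the $X_i$ may be deterministic. Given $X_i$, the outcome has density $f_{0i}(\cdot\mid X_i)$ with respect to a known probability measure $\mu$ that gives positive mass to the unit ball.

Write $Rg=\int g\,dR$. Let $P_n$ be the empirical distribution, let $P$ be the average of the laws of the $Z_i$, and let

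$$
P_Xg=\frac1n\sum_{i=1}^nE\{g(Z_i)\mid X_i\}.
$$

Consider an estimating function $\psi_\beta(z)\in\mathbb R^m$, with $\beta\in\Theta\subset\mathbb R^m$. For a distribution $R$, let $\beta(R)$ be a measurable choice of $\beta$ that brings $|R\psi_\beta|$ within $1/n$ of its infimum. The usual estimator is $\hat\beta=\beta(P_n)$. The random design target solves $P\psi_\beta=0$, and the fixed design target is $\beta_{\rm fixed}=\beta(P_X)$. The choice $\psi_\beta=x(y-x^t\beta)$ gives the two least-squares targets of Szpiro, Rice and Lumley (2010).

### 2.2. Bayesian inference

The working model gives every $Y_i$ the density $f(\cdot\mid X_i)$, for a single unknown $f$. This model need not be correct. We write $fg(x)=\int g(x,y)f(y\mid x)\,d\mu(y)$. For a bounded function $S$ and a cutoff $T\ge1$, put

$$
f_{S,T}(y\mid x)=\frac{e^{S(x,y)}1\{|y|\le T\}}{\int_{|y'|\le T}e^{S(x,y')}\,d\mu(y')}.
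$$

The prior has three components.

*A dictionary.* Call $G(z,a)$ a formula if it is built from the coordinates of $z$ and of a parameter $a\in\mathbb R^k$ by finitely many operations. We allow arithmetic and a fixed countable list of Borel functions, including $\exp$, $\log$, square root, absolute value and the unit step. Undefined values are set to zero. There are countably many formulas.

For formula number $i\ge1$, list its truncations to $[-M,M]$, with $a\in M^{-1}\mathbb Z^k\cap[-M,M]^k$, in order of $M=1,2,\dots$. Call the $\nu$th entry $h_j$, where $j=2^i(2\nu-1)$, and put $h_j=1$ for odd $j$. Then $\|h_j\|_\infty\le j$, and for each formula the index $j$ grows polynomially in $M$. The dictionary includes the indicators of all dyadic cubes in $x$.

*A series.* Let $B_1,B_2,\dots$ list the products $h_jh_k/(jk)$, $j\le k$, in order of increasing $k$. Set

$$
F=\sum_{\nu\ge1}\nu^{-3}\xi_\nu B_\nu ,
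$$

where the $\xi_\nu$ are independent with density proportional to $e^{-\rho(u)}$, and $\rho(u)=\log^2(e+|u|)-1$. All moments of $\xi_\nu$ are finite, so the series converges uniformly almost surely.

For an integer $s\ge1$, let $[F]_s$ be obtained by rounding the $\nu$th coefficient to the nearest multiple of $1/(s\nu^2)$. This is almost surely a finite sum, and $\|F-[F]_s\|_\infty\le1/s$. Independently, let $T=2^k$ with probability $2^{-k-1}$, $k\ge0$.

*Recalibration steps.* One step makes the following draws:

- a precision $s\ge1$, with probability proportional to $e^{-s^3}$;
- a fresh copy $v$ of $[F]_s$ and a fresh copy $T'$ of $T$;
- indices $j,k\ge1$, with probability $2^{-j-k}$;
- a step size $t=\pm2^{-l}$, $l\ge1$, each value having probability $2^{-l-1}$.

It then replaces the current function $S$ by

$$
S(x,y)+v(x,y)+t\,h_k(x,y)\,(f_{S+v,T'}h_j)(x).\tag{1}
$$

Starting from $S=0$, apply $D\ge0$ independent steps, where $\pi(D=k)\propto e^{-k^2}$. The prior $\pi$ is the law of

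$$
f=f_{S+F,T},
$$

with $S$, $F$ and $T$ independent. The last term of (1) allows a fit to be corrected by a multiple of its own fitted values.

Given a posterior draw $f$ and independent standard exponential variables $\gamma_i$, define

$$
Qg=\frac1n\sum_i fg(X_i),\qquad Q^*g=\frac{\sum_i\gamma_i\,fg(X_i)}{\sum_i\gamma_i}.
$$

The weights in $Q^*$ come from the usual improper Dirichlet prior for the covariate distribution. The posterior laws of the fixed and random design targets are those of $\beta(Q)$ and $\beta(Q^*)$.

We use $\Pr$ for the joint law of the data and one posterior draw. For random quantities, $o(1)$ and $O(1)$ are meant in $\Pr$-probability. We write $d_{\rm BL}$ for bounded Lipschitz distance and $\preceq$ for the semidefinite order. Outer probability is understood where a supremum is not measurable.

## 3. Fixed design

Let $\mathcal G$ be a class of functions of $z$. We make two assumptions, with constants $K\ge1$, $q>2$, $b>1/2$ and $c_0,r>0$ that do not depend on $n$.

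**(A1)** $n^{-1}\sum_iE\log f_{0i}(Y_i\mid X_i)\le K$.

**(A2)** The class has an envelope $W(z)=W_1(x)+c_0|y|^r$, with $W_1\ge1$ and $PW^q\le K$. For every $\varepsilon\in[n^{-b},1/2]$ and $g\in\mathcal G$, there are $j,k\le\varepsilon^{-K}$ such that

$$
|h_j|,|h_k|\le W,\qquad h_j\le g\le h_k\ \text{ on }\{W\le1/\varepsilon\},\qquad P|h_k-h_j|\le K\varepsilon .
$$

Assumption (A1) does not relate the outcome distributions at different design points. For outcomes in a fixed finite set with uniform $\mu$, it is no restriction at all. We check (A2) for standard estimating functions in Section 5. The results hold along every sequence of laws satisfying these assumptions, so they hold uniformly over such laws.

Let $g$ be a vector of fixed length with coordinates in $\mathcal G$. It may vary with $n$. Write $\phi_i=E\{g(Z_i)\mid X_i\}$ for its true conditional mean and $\phi_i^f=fg(X_i)$ for its fitted mean. Define

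$$
\begin{aligned}
V_0(g)&=\frac1n\sum_i\operatorname{Cov}\{g(Z_i)\mid X_i\}, &
V_f(g)&=Q(gg^t)-\frac1n\sum_i\phi_i^f(\phi_i^f)^t,\\
V_S(g)&=P_n(gg^t)-(P_ng)(P_ng)^t, &
\Delta_f(g)&=\frac1n\sum_i(\phi_i-\phi_i^f)(\phi_i-\phi_i^f)^t .
\end{aligned}
$$

Here $V_0$ is the true fixed design variance, $V_f$ is the variance according to the posterior draw, and $V_S$ is the “meat” of the sandwich. The matrix $\Delta_f$ measures what the draw has failed to learn.

Our main result says that the posterior is correctly centered and that it adds exactly this error to its variance.

**Theorem 1.** *Under (A1) and (A2),*

$$
d_{\rm BL}\Big(\pi\{\sqrt n(Q-P_n)g\in\cdot\mid X,Y\},\ \int N(0,V_f(g))\,d\pi(f\mid X,Y)\Big)=o(1).\tag{2}
$$

*Moreover,*

$$
V_f(g)=V_0(g)+\Delta_f(g)+o(1),\qquad V_f(g)\preceq V_S(g)+o(1).\tag{3}
$$

No method can estimate $V_0$ consistently in this generality. Take binary outcomes and $g=y$. Fair coin tosses have $V_0=1/4$, and their joint law is a mixture of deterministic laws that have $V_0=0$.

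The next result says that $\Delta_f$ is no larger than the error of any expansion in the dictionary whose complexity is $o(n)$.

**Theorem 2.** *Assume (A1) and (A2). Let $u=\sum_{j\in J_n}a_jh_j$ be a nonrandom function of $x$ alone, with vector coefficients. Suppose that the $|a_j|$ and $\|u\|_\infty$ are bounded uniformly in $n$, and that $\sum_{j\in J_n}\log^2(j+1)=o(n)$. Then*

$$
\Delta_f(g)\preceq\frac1n\sum_i\{\phi_i-u(X_i)\}\{\phi_i-u(X_i)\}^t+o(1).
$$

*In particular, if the $Z_i$ have a common law and neither this law nor $g$ depends on $n$, then $\Delta_f(g)=o(1)$. The mixture in (2) may then be replaced by $N(0,V_0(g))$.*

The last statement needs neither replication nor continuity, and it allows any covariate distribution for which (A1) and (A2) hold.

## 4. Extensions

### 4.1. Random covariates

The Dirichlet weights supply the variance $V_S-V_f$. The total is therefore the sandwich variance, whatever the posterior has learned about $f$.

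**Theorem 3.** *Under (A1) and (A2),*

$$
d_{\rm BL}\big(\pi\{\sqrt n(Q^*-P_n)g\in\cdot\mid X,Y\},\ N(0,V_S(g))\big)=o(1).
$$

### 4.2. Estimating equations

We impose the usual local conditions, which allow $\psi_\beta$ to be discontinuous.

**(A3)** The coordinates of every $\psi_\beta$ belong to $\mathcal G$. There is a root $\beta_n$ of $P\psi_\beta=0$, and $\Theta$ contains a ball of fixed radius about it. For each $\delta>0$,

$$
\liminf_n\ \inf_{|\beta-\beta_n|>\delta}|P\psi_\beta|>0 .
$$

There are matrices $A_n$, bounded and with bounded inverses, such that whenever $\beta-\beta_n\to0$,

$$
P\psi_\beta=A_n(\beta-\beta_n)+o(|\beta-\beta_n|),\qquad P|\psi_\beta-\psi_{\beta_n}|\to0 .
$$

Fix a contrast $a\in\mathbb R^m$ and put $g=\psi_{\beta_n}$. Define $s_0^2$, $s_f^2$ and $s_S^2$ by inserting $V_0(g)$, $V_f(g)$ and $V_S(g)$ for $V$ in $a^tA_n^{-1}V(A_n^{-1})^ta$. Let $z_\alpha$ be the $1-\alpha/2$ standard Normal quantile. Write an equal-tailed $1-\alpha$ credible interval as

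$$
\big[a^t\hat\beta-w_-/\sqrt n,\ \ a^t\hat\beta+w_+/\sqrt n\big].
$$

**Theorem 4.** *Assume (A1)–(A3), and suppose that $s_0$ exceeds a positive constant with probability tending to one.*

*(a) The interval for $a^t\beta(Q)$ satisfies*

$$
z_\alpha s_0-o(1)\le w_\pm\le z_\alpha s_S+o(1).
$$

*Given $X$, it covers $a^t\beta_{\rm fixed}$ with probability at least $1-\alpha-o(1)$. If $\Delta_f(g)=o(1)$, as in Theorem 2, then $w_\pm=z_\alpha s_0+o(1)$ and the coverage tends to $1-\alpha$.*

*(b) The interval for $a^t\beta(Q^*)$ satisfies $w_\pm=z_\alpha s_S+o(1)$. If the $Z_i$ are identically distributed for each $n$, it covers $a^t\beta_n$ with probability tending to $1-\alpha$.*

### 4.3. Simultaneous inference

A posterior is often searched for interesting summaries. The next result gives a band over all of $\mathcal G$, which therefore covers a member chosen after seeing the data.

**Corollary.** *Assume (A1) and (A2), and let $w_n$ be the $1-\alpha$ posterior quantile of $\sup_{g\in\mathcal G}\sqrt n|(Q-P_n)g|$. For every $\eta>0$,*

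$$
\liminf_n\ \Pr\Big\{\sup_{g\in\mathcal G}\sqrt n\,|(P_X-P_n)g|\le w_n+\eta\Big\}\ge1-\alpha .
$$

## 5. Examples

*Smooth estimating functions.* Let $\mathcal G=\{G(\cdot,a)\}$ for a formula $G$, with $a$ in a cube of $\mathbb R^k$ having integer vertices. Suppose that a formula $\dot G(z)$ with integer parameters bounds both $|G|$ and its Lipschitz constant in $a$. Suppose also that $2\dot G\le W$, for an envelope with the form and moment required in (A2).

Take an integer $M\ge k/\varepsilon$ of order $1/\varepsilon$, large enough that $[-M,M]^k$ contains the cube. Let $a'$ be the grid point nearest to $a$. The truncations of $G(\cdot,a')\pm(k/M)\dot G$ to $[-M,M]$ are brackets satisfying (A2).

Subject to the moment condition, this covers least squares, logistic and Poisson regression, and smooth generalized estimating equations with clusters of fixed size. Least squares with bounded covariates needs only a moment of $y$ of order above two.

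*Quantile regression.* For a coordinate of $x(p-1\{y\le x^t\beta\})$, with $\beta$ bounded, use its value at a nearby grid point $\beta'$, plus or minus

$$
|x|\,1\{|y-x^t\beta'|\le(d/M)|x|\}.
$$

After truncation, these brackets satisfy (A2) if the conditional Lebesgue densities are uniformly bounded and $P(|x|^q+|y|^{\delta})$ is bounded for some $q>2$ and $\delta>0$. With $\mu$ a Cauchy distribution, the same conditions imply (A1).

*Subgroups.* Let $\mathcal G=\{y1_H(x)\}$, where $H$ ranges over half-spaces and $X_i$ is uniform on $[0,1]^d$. Use a nearby grid half-space, plus or minus $|y|$ times the indicator of a thin slab. This gives (A2) whenever the conditional third absolute moments of $y$ are bounded.

## 6. Gaussian priors

Let the $X_i$ be independent and uniform on $[0,1]^d$. Let $Y_i=\phi_0(X_i)+\epsilon_i$, with $\phi_0$ continuous and independent standard Normal errors. Take $\mu$ to be Cauchy. By Theorems 1 and 2 and the last example, our posterior is consistent for $\phi_0$ in mean square at the design points, and has the correct Normal limit for every half-space subgroup.

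Gaussian priors cannot combine these properties. They include penalized splines and Gaussian processes whose smoothing parameters are chosen without using the outcomes.

**Theorem 5.** *In this setting let $d\ge2$, and use the correct Normal likelihood. Give $(\phi(X_i))_{i\le n}$ any Gaussian prior, whose mean and covariance may depend on $n$ and $X$. Suppose that $n^{-1}\sum_i\phi(X_i)^2=o(1)$ under the posterior when $\phi_0=0$. Then there are a continuous $\phi_0$ and a half-space $H$, neither depending on $n$, for which the posterior quantity*

$$
R_n=n^{-1/2}\sum_{i:X_i\in H}\{\phi(X_i)-Y_i\}
$$

*is not bounded in probability. The same is true with $\phi_0(X_i)$ in place of $Y_i$.*

## 7. Discussion

Under (A1)–(A3), the program of Szpiro, Rice and Lumley (2010) can be carried out for continuous covariates and general estimating equations with a single prior. The series centers the posterior and matches second moments. The recalibration steps stop the posterior from reporting more explained variation than it has found. Smoothness affects the width of a fixed design interval but is not needed for its validity.

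Some restriction on the targets is to be expected, since estimators that smooth cannot in general be plugged into all linear functionals [Bickel and Ritov (2003); Ritov et al. (2014)]. Theorem 5 shows that Gaussian priors already fail on a class that our prior handles.

The results have limits. They are asymptotic and give no rate for (3). They concern posterior distributions and quantiles, not posterior moments. They do not apply to the particular spline prior of Szpiro, Rice and Lumley, and we have not studied how to sample from our posterior efficiently.

## Supplement: proofs of theorems

The letter $C$ denotes constants that do not depend on $n$. We write $\mathcal L(f)=\prod_if(Y_i\mid X_i)$, and $E_\pi$ denotes posterior expectation. The marginal likelihood is positive. It is almost surely finite because it integrates to one against $\mu^n$.

### S.1. Tilting

For bounded $h$, let $f^h=fe^h/f(e^h)$ be the tilted conditional density. Then $\mathcal L(f^h)=\mathcal L(f)e^{\Lambda(h)}$, where

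$$
\Lambda(h)=\sum_i\{h(Z_i)-\log f(e^h)(X_i)\}.
$$

Hoeffding's lemma and the inequality $\log u\le u-1$ give

$$
\Lambda(th)\ge n\{t(P_n-Q)h-t^2\|h\|_\infty^2/2\},\tag{4}
$$

$$
\Lambda(h)\ge n\{P_nh-Q(e^h-1)\}.\tag{5}
$$

For $h$ in the linear span of the $B_\nu$, define its cost $c(h)$ as the infimum of $\sum_\nu\rho(\nu^3v_\nu)$ over finite representations $h=\sum v_\nu B_\nu$.

On $[0,\infty)$ the function $\rho$ is increasing and concave, with $\rho(0)=0$. Hence $|\rho(u+v)-\rho(u)|\le\rho(v)$. It follows that $c$ is subadditive, that $c(th)\le c(h)$ for $|t|\le1$, and that $c(th)\to0$ as $t\to0$. The product $h_jh_k$ has index at most $(j\vee k)^2$, so for bounded $t$,

$$
c(th_jh_k)\le C\log^2(j+k).\tag{6}
$$

**Lemma 1.** *For $h$ in this span and measurable $\chi\ge0$,*

$$
e^{-c(h)}E_\pi\chi(f)\le E_\pi\{\chi(f^h)e^{\Lambda(h)}\}\le e^{c(h)}E_\pi\chi(f).\tag{7}
$$

*Consequently,*

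$$
\pi\{\Lambda(h)>c(h)+u\mid X,Y\}\le e^{-u}.\tag{8}
$$

*If $\|h\|_\infty=O(1)$ and $c(h)=o(n)$, then $(Q-P_n)h\to0$ in posterior probability, uniformly in the data.*

*Proof.* Tilting replaces $F$ by $F+h$. Shifting finitely many coefficients by $(v_\nu)$ changes their log prior density by at most $\sum\rho(\nu^3v_\nu)$. A change of variables gives (7), and Markov's inequality gives (8). For the last claim, combine (4) and (8) at small fixed values $\pm t$, and then let $t\downarrow0$. ∎

Fix $\zeta\in(1/q,1/2)$ and put $M_n=n^\zeta$. Let

$$
\Omega_n=\Big\{\max_iW_1(X_i)+c_0T^r\le M_n,\ \ \sum_i\gamma_i\ge n/2\Big\}.
$$

On this event $P_n$, $Q$ and $Q^*$ are all supported on $\{W\le M_n\}$.

**Lemma 2.** $\Pr(\Omega_n)\to1$.

*Proof.* Let $T_n$ be the least power of two that is at least $1\vee\max_i|Y_i|$. Given $S$ and $F$, the likelihood vanishes for $T<T_n$ and is nonincreasing for $T\ge T_n$. The posterior of $T$ is thus stochastically no larger than its prior conditioned on $T\ge T_n$. Hence $\pi(T\ge2^kT_n\mid X,Y)\le2^{-k}$. Finally, $\max_iW(Z_i)=O(n^{1/q})$ by (A2). ∎

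### S.2. Normal limits for dictionary functions

**Lemma 3.** *The approximations in (2) and Theorem 3, and the upper bound in (3), hold for any fixed vector $h$ of dictionary functions.*

*Proof.* Put $U=\sqrt n(Q-P_n)h$ and $V=V_f(h)$. The matrix $V$ is bounded. For fixed $t$, Taylor expansion gives

$$
\Lambda(t^th/\sqrt n)=-t^tU-t^tVt/2+O(n^{-1/2}),
$$

uniformly in $f$ and the data. The same tilt changes $V$ by $O(n^{-1/2})$, and its cost tends to zero.

Taking $\chi=1$ in (7) bounds the posterior moment generating function of $U$ at every point. For bounded Lipschitz $\chi\ge0$, (7) then gives, uniformly in the data,

$$
E_\pi\{\chi(V)e^{-t^tU-t^tVt/2}\}-E_\pi\chi(V)\to0 .
$$

Along any sequence of data sets, $(U,V)$ is tight and these exponentials are uniformly integrable. Every limit law therefore satisfies $E(e^{-t^tU}\mid V)=e^{t^tVt/2}$, so $U\mid V\sim N(0,V)$ in the limit. This proves (2).

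By Lemma 1, $\operatorname{Cov}_Q(h)-V_S(h)\to0$. The law of total variance gives $V\preceq\operatorname{Cov}_Q(h)$, which proves the upper bound. Next,

$$
(Q^*-Q)h=\frac{\sum_i(\gamma_i-1)\{fh(X_i)-Qh\}}{\sum_i\gamma_i}.\tag{9}
$$

The coefficients in the numerator are bounded. Given $f$, the central limit theorem shows that $\sqrt n(Q^*-Q)h$ is uniformly close in law to $N(0,\operatorname{Cov}_Q(h)-V)$. Along subsequences on which $V_S(h)\to\Sigma$, its sum with $U$ therefore tends to $N(0,\Sigma)$. ∎

### S.3. Self-calibration

**Lemma 4.** *For fixed $j$ and $k$,*

$$
\frac1n\sum_ifh_j(X_i)\big[E\{h_k(Z_i)\mid X_i\}-fh_k(X_i)\big]=o(1).
$$

*Proof.* Let $\omega$ be the list of draws made in the recalibration steps. For a fixed precision $s$, the variable $\tau=(\omega,[F]_s,T)$ is discrete, where a rounded series is identified with its coefficient vector. Let $p(\tau)$ be its prior mass, and put $f_\tau=f_{S+[F]_s,T}$.

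On their common support, $|\log(f/f_\tau)|\le2/s$. Thus their likelihoods differ by a factor of at most $e^{2n/s}$. Their fitted values of $h_j$ and $h_k$ differ by at most $C/s$.

*Step 1: $\sum_\tau p(\tau)^\alpha<\infty$ for every $\alpha>0$.* The $\nu$th rounded coefficient equals $l/(s\nu^2)$, with $l\ne0$, only if $|\xi_\nu|\ge|l|\nu/(2s)$. Apply Markov's inequality with the moment of order $2/\alpha$. The $\alpha$th powers of the masses of $[F]_s$ then sum to at most

$$
\prod_\nu(1+C_\alpha s^2/\nu^2)\le e^{2C_\alpha s^2}.
$$

The same tail bound shows that $\pi([F]_s=0)>0$.

Within a step, the precision has mass proportional to $e^{-s^3}$ and the remaining draws have geometric masses. The corresponding sum for one step is therefore a finite number $C'_\alpha$. The sum for $\omega$ is at most $\sum_{l\ge0}e^{-\alpha l^2}(C'_\alpha)^l$, which is finite. This proves the claim.

*Step 2: for each $\delta>0$ there is $\kappa$ with $\limsup_n\Pr\{p(\tau)<e^{-\kappa n}\}\le\delta$.* On the prior event $\{D=0,\ [F]_1=0,\ T\ge T_n\}$ the likelihood is at least $e^{-2n}$. This event has mass proportional to $1/T_n$. Hence the marginal likelihood exceeds $e^{-3n}$ with probability tending to one.

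Let $\mathcal L_0=\prod_if_{0i}(Y_i\mid X_i)$. Since $u\log u\ge-1$, (A1) and Markov's inequality give $\mathcal L_0\le e^{n(K+1)/\delta}$ with probability at least $1-\delta$.

The set $\mathcal A=\{p(\tau)<e^{-\kappa n}\}$ has prior mass at most $Ce^{-\kappa n/2}$, by Step 1. Also,

$$
E\int_{\mathcal A}\{\mathcal L(f)/\mathcal L_0\}\,d\pi\le\pi(\mathcal A).
$$

So this integral is at most $e^{-\kappa n/4}$ with probability tending to one. With $\kappa=16+4(K+1)/\delta$, the posterior mass of $\mathcal A$ is at most $e^{-n}$ when all three bounds hold.

*Step 3: the posterior does not fit the noise.* By Step 1, the number of $\tau$ with $p(\tau)\ge e^{-\kappa n}$ is $O(e^{\alpha\kappa n})$ for every $\alpha>0$. It is therefore $e^{o(n)}$. Given $X$, Hoeffding's inequality and a union bound show that

$$
\frac1n\sum_if_\tau h_j(X_i)\big[h_k(Z_i)-E\{h_k(Z_i)\mid X_i\}\big]
$$

tends to zero in probability, uniformly over these $\tau$. Since $s$ and $\delta$ are arbitrary, the expression is also $o(1)$ with $f$ in place of $f_\tau$.

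*Step 4: the posterior is calibrated.* It remains to prove that

$$
\Gamma(f)=\frac1n\sum_ifh_j(X_i)\{h_k(Z_i)-fh_k(X_i)\}=o(1).
$$

Fix $\eta>0$. Choose $l\ge1$ with $2^{-l}\le\eta/(jk)^2$, and put $\eta_1=2^{-l-1}\eta$. Choose $s$ so large that $4/s\le\eta_1/2$ and $|\Gamma(f)-\Gamma(f_\tau)|\le\eta$. Call $\tau=(\omega,v,T)$ bad if

$$
|\Gamma(f_\tau)|\ge\eta,\qquad p(\tau)\ge e^{-\kappa n},\qquad c_0T^r\le M_n .
$$

For bad $\tau$, let $t=\pm2^{-l}$ have the sign of $\Gamma(f_\tau)$. Append the step $(s,v,T,j,k,t)$ to $\omega$ to obtain $\omega'$, and put $\tau'=(\omega',0,T)$. The map $\tau\mapsto\tau'$ is injective.

By (1), $f_{\tau'}$ is the tilt of $f_\tau$ by $t\,h_k\cdot f_\tau h_j$. Inequality (4) gives

$$
\mathcal L(f_{\tau'})\ge e^{n\eta_1}\mathcal L(f_\tau).
$$

The probability of $v$ occurs as a factor in both $p(\tau)$ and $p(\tau')$. Hence

$$
p(\tau')/p(\tau)=C_1e^{-2D-1}/T,
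$$

where $C_1>0$ depends only on $s,j,k,l$. For bad $\tau$ we have $D^2\le\kappa n$ and $\log T=O(\log n)$. The ratio is thus at least $e^{-o(n)}$, uniformly. Therefore

$$
\begin{aligned}
\int_{\tau\ {\rm bad}}\mathcal L(f)\,d\pi
&\le e^{2n/s}\sum_{\tau\ {\rm bad}}p(\tau)\mathcal L(f_\tau)\\
&\le e^{2n/s-n\eta_1+o(n)}\sum_{\tau\ {\rm bad}}p(\tau')\mathcal L(f_{\tau'})\\
&\le e^{4n/s-n\eta_1+o(n)}\int\mathcal L(f)\,d\pi .
\end{aligned}
$$

The bad set has vanishing posterior mass. By Step 2 and Lemma 2, $\limsup_n\Pr\{|\Gamma(f)|>2\eta\}\le\delta$. Since $\eta$ and $\delta$ are arbitrary, the lemma follows. ∎

### S.4. Chaining

For $g\in\mathcal G$, let $g_l$ be its lower bracket in (A2) at $\varepsilon=2^{-l}$. This is defined for $1\le l\le L=\lfloor b\log_2n\rfloor$. Write $\mathbb G_R=\sqrt n(R-P)$. The next proof is a bracketing argument of the classical kind [Ossiander (1987)], with (8) supplying the exponential inequality for the posterior.

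**Lemma 5.** *Let $R$ be any of $P_n,P_X,Q,Q^*$. For every $\eta>0$,*

$$
\lim_{l\to\infty}\limsup_n\Pr\Big\{\sup_{g\in\mathcal G}\big[\,|\mathbb G_R(g-g_l)|+Q(g-g_l)^2\big]>\eta\Big\}=0.\tag{10}
$$

*Moreover, $\sup_g|\mathbb G_Rg|=O(1)$. If $\delta_n\to0$, the supremum of $|\mathbb G_R(g-g')|$ over $g,g'\in\mathcal G$ with $P|g-g'|\le\delta_n$ is $o(1)$.*

*Proof.* Multiply every function by $1\{W\le M_n\}$. On $\Omega_n$ this changes no integral under $P_n$, $Q$ or $Q^*$. Under $P$ and $P_X$ the change is uniformly $o(n^{-1/2})$, because

$$
P(W1\{W>M_n\})\le KM_n^{1-q}=o(n^{-1/2}).
$$

We therefore work on $\Omega_n$ with truncated functions. In (8) we use the untruncated functions, which give the same value of $\Lambda$ on $\Omega_n$.

*A bound for one function.* Let $h$ be $h_j$ or $h_j-h_k$, where $j,k\le N$, $N\ge2$ and $|h_j|,|h_k|\le W$. For $u\ge1$ put

$$
U=u+\log^2N,\qquad \sigma^2=Ph^2+M_n^2U/n .
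$$

We claim that, outside an event of probability $Ce^{-u}$,

$$
Qh^2\le C\sigma^2,\qquad|\mathbb G_Rh|\le C\sigma\sqrt U.\tag{11}
$$

Put $\lambda=1/(4M_n^2)$, so that $\lambda h^2\le1$. By (5),

$$
\Lambda(-\lambda h^2)\ge n\lambda(Qh^2/2-P_nh^2).
$$

Thus (6) and (8) give $Qh^2\le2P_nh^2+CM_n^2U/n$. Independence gives $Ee^{n\lambda P_nh^2}\le e^{2n\lambda Ph^2}$, so $P_nh^2\le2Ph^2+4M_n^2u/n$. Each bound fails with probability at most $e^{-u}$. This proves the first part of (11).

For $R=P_n$ and $R=P_X$, the second part is Bernstein's inequality. For $R=Q$, take $t=\sqrt{U/n}/(2\sigma)$, so that $|th|\le1$. Apply (5) and (8) to $\pm th$, and use $e^x-1-x\le x^2$ for $|x|\le1$. This gives

$$
|(Q-P_n)h|\le t\,Qh^2+CU/(nt)\le C\sigma\sqrt{U/n}.
$$

For $R=Q^*$, use (9). Its coefficients are bounded by $4M_n$ and their squares sum to at most $nQh^2$. Bernstein's inequality for exponential variables completes the proof of (11).

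*Summing over levels.* By (A2), $P|g-g_l|\le3K2^{-l}$. Let $\mathcal H_l$ consist of all $h_j-h_k$ such that

$$
j,k\le2^{Kl},\qquad|h_j|,|h_k|\le W,\qquad P|h_j-h_k|\le9K2^{-l}.
$$

It contains every $g_l-g_{l-1}$ and every bracket width at level $l$. Interpolation between $L^1$ and $L^q$ gives $(Ph^2)^{1/2}\le C2^{-\vartheta l}$ on $\mathcal H_l$, where $\vartheta=(q-2)/(2q-2)$.

Apply (11) with $u=(2K+1)l$ and take a union bound. Outside an event of probability $Ce^{-l}$,

$$
\max_{h\in\mathcal H_l}\{|\mathbb G_Rh|+(Qh^2)^{1/2}\}\le C\big(l2^{-\vartheta l}+l^2M_n/\sqrt n\big).\tag{12}
$$

Summed over $l_0\le l\le L$, both these bounds and their failure probabilities vanish as $n\to\infty$ and then $l_0\to\infty$.

For large $n$ we have $2^L\ge M_n$. Hence $0\le g-g_L\le h$, where $h\in\mathcal H_L$ is the bracket width. Consequently,

$$
Q(g-g_L)^2\le Qh^2,\qquad|\mathbb G_R(g-g_L)|\le|\mathbb G_Rh|+K\sqrt n\,2^{-L}.
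$$

Since $b>1/2$, this proves (10).

Boundedness follows from (10) and from (11) applied to the finitely many $g_l$ at a fixed level. If $P|g-g'|\le\delta_n$, then $g_l-g'_l\in\mathcal H_l$ for fixed $l$ and large $n$. So (10) and (12) give the last assertion. ∎

### S.5. Proofs of Theorems 1–4 and the Corollary

*Theorems 1 and 3.* Write $\langle u,v\rangle=n^{-1}\sum_iu_iv_i^t$. First take a fixed vector $h$ of dictionary functions in place of $g$. Lemma 4 says that

$$
\langle\phi^f,\phi-\phi^f\rangle=o(1).\tag{13}
$$

Lemma 1 and Chebyshev's inequality give $Q(hh^t)=P_X(hh^t)+o(1)$. Hence

$$
V_f(h)-V_0(h)=\langle\phi,\phi\rangle-\langle\phi^f,\phi^f\rangle+o(1)=\Delta_f(h)+o(1).
$$

Together with Lemma 3, this proves both theorems for $h$.

For general $g$, take $h=g_l$ coordinatewise. For fixed $l$ there are only finitely many possible $h$. Lemma 5 controls the changes in $\sqrt n(Q-P_n)g$ and $\sqrt n(Q^*-P_n)g$, and it controls $Q|g-h|^2$. Both $P_n|g-h|^2$ and $P_X|g-h|^2$ have expectation at most $C4^{-\vartheta l}$.

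The second moments of $h$ under $Q$, $P_n$ and $P_X$ are at most $C(P_nW^2+P_XW^2)+o(1)$, with $C$ independent of $l$. By the inequalities of Jensen and Cauchy–Schwarz, replacing $g$ by $h$ thus changes $V_0$, $V_f$, $V_S$, $\Delta_f$ and the left side of (13) by amounts that vanish as $n\to\infty$ and then $l\to\infty$. This proves both theorems, and also proves (13) for $g$. ∎

*Theorem 2.* For fixed $k$, (6) shows that each coordinate of $uh_k$ has cost $o(n)$. Lemma 1 and Chebyshev's inequality give $(Q-P_X)(uh_k)=o(1)$. Approximating $g$ as above, we get $\langle u,\phi-\phi^f\rangle=o(1)$. With (13), this yields

$$
\langle\phi-u,\phi-u\rangle=\Delta_f(g)+\langle\phi^f-u,\phi^f-u\rangle+o(1),
$$

which proves the inequality.

Under a fixed common law, $E(g\mid x)$ is square integrable. It can be approximated in $L^2$ by a finite combination $u$ of indicators of dyadic cubes. The law of large numbers then gives $\Delta_f(g)=o(1)$. ∎

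*Theorem 4.* We use the argument of Pakes and Pollard (1989). Let $R$ be any of $P_n,P_X,Q,Q^*$. By Lemma 5 and the definition of $\beta(R)$, we have $|P\psi_{\beta(R)}|=O(n^{-1/2})$. Assumption (A3) gives first $\beta(R)-\beta_n=o(1)$ and then $\beta(R)-\beta_n=O(n^{-1/2})$.

On neighborhoods of that order, Lemma 5 gives the uniform expansion

$$
\sqrt n\,R\psi_\beta=\mathbb G_Rg+A_n\sqrt n(\beta-\beta_n)+o(1).
$$

The leading expression has a zero in such a neighborhood, so it must be $o(1)$ at $\beta(R)$. Subtracting the result for $R=P_n$, we obtain

$$
\sqrt n\{\beta(R)-\hat\beta\}=-A_n^{-1}\sqrt n(R-P_n)g+o(1).\tag{14}
$$

Take $R=Q$. By Theorem 1, the posterior of the scaled contrast is asymptotically a mixture of the laws $N(0,s_f^2)$, with $s_0-o(1)\le s_f\le s_S+o(1)$. Here $s_0$ is bounded away from zero and $s_S=O(1)$. Uniformly in $t\ge0$, the posterior distribution function therefore lies between $\Phi(t/s_S)-o(1)$ and $\Phi(t/s_0)+o(1)$. The lower tail is treated in the same way. This gives the bounds on $w_\pm$. If $\Delta_f(g)=o(1)$, then $s_f=s_0+o(1)$.

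Next take $R=P_X$ in (14). Since $P_XW^q=O(1)$, Lyapunov's theorem shows that, given $X$, the ratio $\sqrt n\,a^t(\hat\beta-\beta_{\rm fixed})/s_0$ is asymptotically standard Normal. This proves (a).

For (b), take $R=Q^*$ and use Theorem 3. With identically distributed observations, $V_S(g)=P(gg^t)+o(1)$. Lyapunov's theorem then applies to $\sqrt n\,a^t(\hat\beta-\beta_n)/s_S$. ∎

*Corollary.* Fix a small $\delta>0$. By Lemma 5, choose $l$ so that replacing each $g$ by $g_l$ changes both suprema by at most $\eta/4$, with probability at least $1-\delta^2$ for large $n$. Let $h$ be the vector of these approximants. Let $q_n$ be the $1-\alpha-2\delta$ quantile of the maximum norm of $N(0,V_0(h))$. It depends only on $X$.

Adding an independent centered Gaussian vector cannot increase the Gaussian probability of a symmetric convex set, by Anderson's inequality. So (2) and (3), applied to $h$, give

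$$
\pi\{\sqrt n\,|(Q-P_n)h|_\infty\le q_n-\eta/4\mid X,Y\}\le1-\alpha-2\delta+o(1).
$$

By Markov's inequality, with probability at least $1-\delta$ the approximation by $h$ fails on posterior mass at most $\delta$. Hence $w_n\ge q_n-\eta/2$ with probability at least $1-\delta-o(1)$.

The central limit theorem, given $X$, shows that $\sqrt n\,|(P_X-P_n)h|_\infty\le q_n+\eta/4$ with probability at least $1-\alpha-2\delta-o(1)$. The stated coverage is therefore at least $1-\alpha-4\delta-o(1)$. Let $\delta\downarrow0$. ∎

### S.6. Proof of Theorem 5

Identify functions with their vectors of values at the $X_i$. Let $m_0$ and $K_0$ be the prior mean and covariance, and put $\Sigma=K_0(I+K_0)^{-1}$, so that $0\preceq\Sigma\preceq I$. A posterior draw is

$$
\phi=m_0+\Sigma(Y-m_0)+\Sigma^{1/2}\xi,\qquad\xi\sim N(0,I).
$$

Consistency, applied to the difference of two draws, gives $|\Sigma^{1/2}\xi|^2/n=o(1)$. Given $X$, this quantity has mean $\operatorname{tr}\Sigma/n\le1$ and variance at most $2/n$. Hence $t_n=E\operatorname{tr}\Sigma=o(n)$.

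Suppose that $R_n$ is bounded in probability for every continuous $\phi_0$ and every half-space. Let $x_c$ be the center of the cube. Write $H(\omega,s)=\{x:\omega^t(x-x_c)>s\}$, with $|\omega|=1$ and $|s|\le1/4$. The sets

$$
\mathcal A_N=\{(\phi_0,\omega,s):\Pr(|R_n|>N)\le1/8\text{ for all }n\}
$$

cover a complete metric space, in which $\phi_0$ carries the supremum norm. They are closed, by Fatou's lemma with $X$, $\epsilon$ and $\xi$ held common.

By Baire's theorem, some $\mathcal A_N$ contains a product $\{\|\phi_0-\phi_1\|_\infty\le\delta\}\times\mathcal U\times\mathcal I$. Here $\mathcal I$ is an open interval, and $\mathcal U$ is an open subset of the sphere that we may take to contain no antipodal pair.

Replacing $\phi_1$ by $\phi_1+\delta v$ changes $R_n$ by $-\delta n^{-1/2}1_H^t(I-\Sigma)v$. Let $\|v\|_\infty\le1$, and let $B=H(\omega,s)\setminus H(\omega,s')$ be a slab with $\omega\in\mathcal U$ and $s<s'$ in $\mathcal I$. Four applications of the bound defining $\mathcal A_N$ give

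$$
\Pr\{|1_B^t(I-\Sigma)v|>4N\sqrt n/\delta\}\le1/2\quad\text{for all }n.\tag{15}
$$

We construct $v$ and $B$ that violate (15). Choose $J\to\infty$ with $t_n=o(J^d)$ and $J^d=o(n)$. Let $\mathcal K$ be the set of $k\in\mathbb Z^d$ with $J\le|k|\le2J$ and $k/|k|\in\mathcal U$. Its size is of order $J^d$.

The functions $v_k(x)=\cos(2\pi k^tx)$, $k\in\mathcal K$, are orthogonal on the cube. For large $n$, the matrix $V$ with columns $v_k$ therefore satisfies

$$
E\|V^tV\|_F^2\le|\mathcal K|n^2+|\mathcal K|^2n\le2|\mathcal K|n^2 .
$$

Also,

$$
\sum_k|\Sigma v_k|^2=\operatorname{tr}(\Sigma^2VV^t)\le(\operatorname{tr}\Sigma)^{1/2}\|V^tV\|_F .
$$

So some nonrandom $k\in\mathcal K$ has $E|\Sigma v_k|^2\le n(2t_n/|\mathcal K|)^{1/2}=o(n)$. It follows that $E\sum_i|(\Sigma v_k)_i|=o(n)$.

Consider the disjoint slabs $\{j-1/4<k^tx\le j+1/4\}$, $j\in\mathbb Z$. For some $c>0$, at least $cJ$ of them are allowed in (15). One of these, say $B$, satisfies $E|1_B^t\Sigma v_k|=o(n/J)$.

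On $B$ we have $0\le v_k\le1$. Every hyperplane within distance $1/4$ of $x_c$ meets the cube in a set containing a $(d-1)$-dimensional ball of radius $1/4$. Hence $1_B^tv_k$ has mean at least $c'n/J$ for some $c'>0$, and its variance is at most its mean. With probability tending to one,

$$
1_B^t(I-\Sigma)v_k\ge c'n/(2J).
$$

Since $d\ge2$, we have $J=o(\sqrt n)$, and this contradicts (15). The last statement of the theorem follows because $n^{-1/2}\sum_{X_i\in H}\epsilon_i=O(1)$. ∎
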